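# On the Least Depth of Multiphase-Linear Ranking Functions for Loops with Few Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Amram and Genaim showed how to decide whether a rational single-path linear-constraint loop has a multiphase-linear ranking function (MΦRF) with at most $d$ phases, in time polynomial in $d$ and the size of the loop. We show that the dependence on $d$ is inherent, even for very small loops. With $d$ in binary, the problem is EXPTIME-complete for five variables and a constant number of constraints, and PSPACE-hard for four variables. For seven variables, no multitape Turing machine solves it in time $d^{1-\varepsilon}$ times a polynomial in the size of the loop. With a larger constant number of variables, the problem is EXPTIME-complete for a single loop in which one guard coefficient varies and one variable is updated nondeterministically. These lower bounds hold over both the rationals and the integers. In contrast, the problem is in PSPACE for rational loops with an affine update. We also give three-variable loops for which saving one phase makes the coefficients of a MΦRF exponentially longer.

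## 1 Introduction

A termination prover that uses ranking functions must choose how large a function to look for. For tuples of linear functions, the natural measure is the number of components, called the *depth*. This paper asks how hard it is to determine the least depth that suffices.

We consider *single-path linear-constraint loops* (SLC loops), whose transitions are given by one conjunction of linear inequalities. An example, for an integer $N\ge1$, is

$$\mathtt{while}\ (y\ge1,\ 0\le x\le (N-1)y)\ \mathtt{do}\ x'=2x+y,\ y'=2y. \tag{1}$$

This loop has the *multiphase-linear ranking function* (MΦRF)
$$\langle 1-x,\ 1+y-x,\ \dots,\ 1+(N-1)y-x\rangle .$$
The first component always decreases, each later one decreases once its predecessor is negative, and the last is non-negative on every enabled state. No shorter tuple works, as Lemma 2.3 will show.

**Known results.** Leike and Heizmann [9] introduced multiphase and nested ranking templates. Ben-Amram and Genaim [3] proved that for SLC loops both are as strong as lexicographic-linear ranking functions of the same depth. They deduced that the *bounded problem*, whether depth $d$ suffices, is in PTIME over the rationals, and they showed it coNP-complete over the integers. Both statements take $d$ in unary. They also gave loops whose depth grows with one coefficient of the guard.

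Ben-Amram, Doménech and Genaim [2] characterized the depth in terms of displacements. Genaim [6] showed that it is computable for affine loops, and that it can be exponential in the bit-size with two variables, as happens in (1). Zhao, Zhao and Gan [12] proved that existence of a MΦRF of unrestricted depth is coNP-complete.

The closest work is [12], which also treats thresholds written in binary. We were unable to consult that part of it, so we claim no priority for hardness of the unrestricted binary problem. Our subject is how little a loop needs in order to be hard. A related result, for Markov decision processes whose number of states is part of the input, is the EXPTIME-completeness of value iteration with a binary horizon [1].

**Lower bounds for small loops.** With $d$ in binary, we prove the following over both the rationals and the integers.

- The bounded problem is EXPTIME-complete with *five* variables and PSPACE-hard with *four* (Theorem 5.2). The number of constraints is constant, and the depth is promised to be $d$ or $d+1$.
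- With seven variables, no multitape Turing machine solves it in time $d^{1-\varepsilon}$ times a polynomial in the size of the loop (Theorem 5.3). This needs no complexity assumption. The dependence on $d$ in [3] is therefore optimal up to the degree of the polynomial.
- With a larger constant number of variables, it is EXPTIME-complete for one loop with a single varying coefficient and a single nondeterministic variable (Theorem 6.2).

The nondeterministic variable cannot be removed over the rationals unless PSPACE = EXPTIME (Theorem 6.3). We also give three-variable loops whose MΦRFs of least depth need exponentially long coefficients, while short coefficients suffice with one more component (Theorem 3.2).

**Techniques.** A SLC loop has no branching and no initial state, and convex combinations of its transitions are again transitions. We overcome this in two steps. First, two variables suffice to make one convex relation follow a prescribed schedule of other relations. Second, one more variable suffices to force the exact orbit of a piecewise-affine map. One stage of the schedule earns a budget, and a later stage can stay within that budget only by following the orbit.

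The second step uses two known ideas. Heavy discounting can make a prescribed map an optimal policy, as Boldrin and Montrucchio [4] showed for smooth maps. Pairing a linear program with its dual turns optimality into feasibility. The schedule lets us run the two programs one after the other in the same variables.

Section 2 fixes definitions. Sections 3 and 4 give the two constructions, Sections 5 and 6 derive the complexity bounds, and Section 7 lists open cases.

## 2 Preliminaries

This section recalls the three classes of ranking functions and expresses their depth as the length of a chain in a cone.

### 2.1 Loops and Ranking Functions

A SLC loop with $n$ variables is a polyhedron $\mathcal Q\subseteq\mathbb Q^n\times\mathbb Q^n$, given by non-strict inequalities with rational coefficients in binary. Over $\mathbb Q$, its transitions are its points $(\mathbf x,\mathbf x')$. Over $\mathbb Z$, they are its integer points. For an affine function $f$, write $\Delta f=f(\mathbf x)-f(\mathbf x')$.

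**Definition 2.1.** A tuple $\langle f_1,\dots,f_d\rangle$ of rational affine functions is

- a *lexicographic-linear ranking function* (LLRF) if each transition has an index $i$ with $f_i(\mathbf x)\ge0$, $\Delta f_i\ge1$, and $\Delta f_j\ge0$ for $j<i$;
- a *MΦRF* if each transition has an index $i$ with $f_i(\mathbf x)\ge0$, $\Delta f_j\ge1$ for $j\le i$, and $f_j(\mathbf x)\le0$ for $j<i$;
- a *nested ranking function* if each transition satisfies
$$\Delta f_1\ge1,\qquad \Delta f_i+f_{i-1}(\mathbf x)\ge1\quad(2\le i\le d),\qquad f_d(\mathbf x)\ge0. \tag{2}$$

Nested ranking functions are MΦRFs, and MΦRFs are LLRFs.

**Theorem 2.2** ([3, Sections 3–5]). *Over either domain, a SLC loop with a LLRF of depth $d$ has a nested ranking function of depth at most $d$. Over $\mathbb Q$, its existence is decidable in time polynomial in $d$ and the size of $\mathcal Q$. Over $\mathbb Z$, the answer is the rational answer for the integer hull of $\mathcal Q$, which is computable in exponential time.*

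The three classes thus have the same least depth, which we call *the depth of the loop*. The problems BMΦRF($\mathbb Q$) and BMΦRF($\mathbb Z$) ask whether it is at most a given $d$. **Throughout, $d$ is written in binary.** Both problems are in EXPTIME by Theorem 2.2.

### 2.2 Cones and Chains

Let $\mathcal C\subseteq\mathbb Q^n\times\mathbb Q^n$ be a polyhedral cone. Let $h$ be a linear form with $h(\mathbf u)\ge0$ for all $(\mathbf u,\mathbf v)\in\mathcal C$. Define the loop
$$\mathcal Q(\mathcal C,h)=\{(\mathbf x,\mathbf x')\mid(\mathbf x,\mathbf x'-\mathbf x)\in\mathcal C,\ h(\mathbf x)\ge1\}.$$
A *chain of length $r$* is a sequence $\mathbf u_0,\dots,\mathbf u_r$ with $h(\mathbf u_0)>0$ and $(\mathbf u_t,\mathbf u_{t+1})\in\mathcal C$ for $t<r$.

The next lemma is a special case of the characterization in [2]. We include a proof that covers both domains.

**Lemma 2.3.** *If the longest chain has length $d\ge1$, then $\mathcal Q(\mathcal C,h)$ has depth $d$ over both $\mathbb Q$ and $\mathbb Z$.*

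*Proof.* Write $\mathcal C$ as $U\mathbf u+V\mathbf v\ge\mathbf 0$. The inequalities $U\mathbf u_t+V\mathbf u_{t+1}\ge\mathbf 0$ for $0\le t\le d$ imply $-h(\mathbf u_0)\ge0$. By Farkas' lemma, there are row vectors $\lambda_0,\dots,\lambda_d\ge0$ with
$$\lambda_0U=-h,\qquad \lambda_tU+\lambda_{t-1}V=0\quad(1\le t\le d),\qquad\lambda_dV=0.$$
Put $g_t=\lambda_tU$. Every $(\mathbf u,\mathbf v)\in\mathcal C$ then satisfies
$$-g_1(\mathbf v)\ge h(\mathbf u),\qquad g_{i-1}(\mathbf u)-g_i(\mathbf v)\ge0\quad(2\le i\le d),\qquad g_d(\mathbf u)\ge0.$$
Since $\Delta g_i=-g_i(\mathbf x'-\mathbf x)$, the tuple $\langle g_1+1,\dots,g_d+1\rangle$ satisfies (2) on all rational transitions.

Conversely, suppose that $\langle f_1,\dots,f_e\rangle$, with $e<d$, is nested for the integer transitions. Let $g_i$ now denote the linear part of $f_i$. Take a chain of length $e+1$, scaled to be integral with $h(\mathbf u_0)\ge1$. For all $t\le e$ and $k\in\mathbb N$, there is an integer transition with
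$$\mathbf x=\mathbf u_0+k\mathbf u_t,\qquad \mathbf x'-\mathbf x=\mathbf u_1+k\mathbf u_{t+1}.$$
In particular, $e\ge1$. Letting $k\to\infty$ in (2) gives $g_{i-1}(\mathbf u_t)\ge g_i(\mathbf u_{t+1})$ and $g_e(\mathbf u_t)\ge0$. Hence
$$g_1(\mathbf u_1)\ge g_2(\mathbf u_2)\ge\dots\ge g_e(\mathbf u_e)\ge0.$$
But $k=0$ gives $g_1(\mathbf u_1)\le-1$, a contradiction. ∎

For loop (1), each step of a chain increases $x/y$ by one, and a step is possible when this ratio lies in $[0,N-1]$. Its depth is therefore $N$.

In fixed dimension, one can convert between the constraints and the generators of a polyhedron in polynomial time, by enumerating subsets of bounded size [11]. The number of items produced is bounded in terms of the number given.

## 3 Imposing a Schedule on a Single Path

Here we make one cone act as several relations in a prescribed order.

A *schedule* consists of non-empty polytopes $\mathcal R_1,\dots,\mathcal R_q\subseteq\mathbb Q^m\times\mathbb Q^m$ and positive integer durations $T_1,\dots,T_q$. Put
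$$D_j=T_1+\dots+T_j,\qquad D=D_q,\qquad I_j=[D_{j-1},\,D_j-1].$$
For an integer $0\le t<D$, let $j_t$ be the index with $t\in I_{j_t}$. An *execution of length $r\le D$* is a sequence $\mathbf z_0,\dots,\mathbf z_r$ with $(\mathbf z_t,\mathbf z_{t+1})\in\mathcal R_{j_t}$ for $t<r$.

We use $m+2$ variables $\mathbf u=(a,b,\mathbf z)$, with $h(\mathbf u)=a$. Let $\mathcal C$ be the cone generated by the $q$ polytopes
$$\mathcal P_j=\big\{\big((1,s,\mathbf z),\ j\cdot(1,s+1,\mathbf z')\big)\ \big|\ s\in I_j,\ (\mathbf z,\mathbf z')\in\mathcal R_j\big\}.$$
The *loop of the schedule* is $\mathcal Q(\mathcal C,h)$.

The ratio $b/a$ serves as a clock. When a step mixes several stages, the factor $j$ gives extra weight to the later ones, and the clock advances by more than one. A chain of length $D$ cannot afford such a step.

**Lemma 3.1.** *No chain is longer than $D$. Every execution yields a chain of the same length, and every chain of length $D$ yields an execution of length $D$.*

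*Proof.* Given an execution, take $\mathbf u_t=j_0j_1\cdots j_{t-1}\cdot(1,t,\mathbf z_t)$.

For the other claims, put $\delta_t(\mathbf u)=b-ta$. Any $(\mathbf u,\mathbf v)\in\mathcal C$ is a combination of one point from each $\mathcal P_j$, with weights $\mu_j\ge0$ and clock values $s_j\in I_j$. For $0\le t<D$,
$$\delta_{t+1}(\mathbf v)-j_t\,\delta_t(\mathbf u)=\sum_j\mu_j\,(j-j_t)(s_j-t)\ \ge\ 0. \tag{3}$$
Indeed, for $j\ne j_t$ the factors $j-j_t$ and $s_j-t$ are non-zero and have the same sign. Equality holds only if $\mu_j=0$ for all $j\ne j_t$.

Consider a chain of length at least $D$. All its $a$-coordinates are positive, since $a$ never decreases. As $0\le s_j\le D-1$, we have $\delta_0(\mathbf u_0)\ge0$ and $\delta_D(\mathbf u_D)\le0$. Thus (3) is an equality at each of the first $D$ steps, and $\delta_t(\mathbf u_t)=0$ for all $t\le D$.

Step $t$ is therefore a positive multiple of a point of $\mathcal P_{j_t}$. Dividing the last $m$ coordinates of each $\mathbf u_t$ by its first coordinate gives an execution. Finally, $\mathbf u_D$ has $b=Da$, whereas a further step would require $b\le(D-1)a$. ∎

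The loop of a schedule always has the explicit MΦRF
$$\langle 1-b,\ 1+a-b,\ \dots,\ 1+(D-1)a-b\rangle . \tag{4}$$
To check this, note that $f_i=1-\delta_{i-1}$. Every transition satisfies $\Delta f_1\ge a\ge1$ and $f_D(\mathbf x)\ge1$. If $f_{i-1}(\mathbf x)<0$, then (3) gives $\Delta f_i\ge\delta_{i-2}(\mathbf x)>1$. So the first non-negative component ranks the transition.

The hard instances of Section 5 ask only whether some MΦRF is one component shorter than (4). Such a saving can be expensive even with three variables.

**Theorem 3.2.** *For every $T\ge2$ there is a three-variable loop of bit-size $O(\log T)$ with the following properties over either domain.*

1. *Its depth is $2T+1$.*
2. *In every MΦRF of that depth, some component has a coefficient of absolute value above $2^T$ once its denominators are cleared.*
3. *It has a MΦRF of depth $2T+2$ whose coefficients are integers of absolute value at most $2T+1$.*

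*Proof.* Take $m=1$, durations $1,T,T,1$, and the polytopes
$$\{(0,1)\},\qquad\{(z,z/2)\mid0\le z\le1\},\qquad\{(z,2z)\mid0\le z\le1\},\qquad\{(\tfrac12,0)\}.$$
The first three stages force $z_{2T+1}=1$, so the last step fails. By Lemmas 2.3 and 3.1, the depth is $d=2T+1$. The tuple (4) proves the third claim.

Let $g_1,\dots,g_d$ be the linear parts of a MΦRF of depth $d$. Let $\nu(\mathbf u)$ be the largest $i\ge0$ such that $g_1(\mathbf u),\dots,g_i(\mathbf u)$ are all negative. For a step $(\mathbf u,\mathbf v)$ of a chain, apply Definition 2.1 to a large integral multiple of $(\mathbf u,\mathbf u+\mathbf v)$. Its ranking index exceeds $\nu(\mathbf u)$, so $\nu(\mathbf u)<d$ and $\nu(\mathbf v)>\nu(\mathbf u)$. Along a chain of length $d$, it follows that $\nu(\mathbf u_t)=t$.

One chain of length $d$ follows the first three stages. At position $T+1$ it is a positive multiple of $(1,T+1,2^{-T})$. Another starts from $(1,1,\frac12)$ and follows the last three stages. At position $T$ it is a positive multiple of $(1,T+1,2^{-T-1})$.

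Scale $g_{T+1}$ to have integer coefficients, and write $g_{T+1}(1,T+1,z)=\alpha-\gamma z$. The two values of $\nu$ give
$$\alpha-\gamma2^{-T}<0\le\alpha-\gamma2^{-T-1}.$$
Hence $\gamma>0$, so the integer $\alpha$ is at least $1$, and $\gamma>2^T$. ∎

## 4 Schedules That Follow Piecewise-Affine Maps

In this section we encode the orbit of a map on $\mathbb Q^k$ by a schedule with $m=k+1$. We begin with an auxiliary inequality and then give the construction.

**Definition 4.1.** A *box system* of dimension $k$ consists of a finite set $J\subseteq\mathbb Z^k$, a rational affine map $F_c:\mathbb Q^k\to\mathbb Q^k$ for each $c\in J$, a point $\mathbf x_0\in\mathbb Q^k$, and a threshold $\theta\in\mathbb Z$. Its boxes are $B_c=c+[0,\frac13]^k$. Its orbit is given by
$$\mathbf x_{t+1}=F_{c_t}(\mathbf x_t),\qquad\text{where }\mathbf x_t\in B_{c_t},$$
and is required to stay in the boxes. The system *accepts at time $T$* if the first coordinate of $\mathbf x_T$ is at least $\theta$.

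Define the affine *cost*
$$\varphi_c(\mathbf x)=2c\cdot\mathbf x-|c|^2=|\mathbf x|^2-|\mathbf x-c|^2 .$$
For $\xi\in[0,\frac13]$ and an integer $e\ne0$, we have $(\xi-e)^2-\xi^2\ge\frac13$. Summing over coordinates gives
$$\varphi_c(\mathbf x)-\varphi_{c'}(\mathbf x)\ge\tfrac13\qquad(\mathbf x\in B_c,\ c'\ne c). \tag{5}$$

For an affine function $\ell$, let $\|\ell\|$ be the sum of the absolute values of its coefficients, including the constant term. Choose an integer $M\ge1$ that bounds $|\theta|$, all $\|\varphi_c\|$, the norms of the coordinate functions of all $F_c$, and $\|\mathbf x\|_\infty$ on the boxes. Then $\|\ell\circ F_c\|\le M\|\ell\|$, and $|\ell(\mathbf x)|\le M\|\ell\|$ on the boxes.

Put $K=24M^3$. For a horizon $T\ge1$, define
$$\ell_T=0,\qquad\ell_t=\frac{\varphi_{c_t}+\ell_{t+1}\circ F_{c_t}}{K}\quad(0\le t<T).$$
Thus $\ell_t(\mathbf x_t)$ is the discounted cost of the orbit from time $t$ to time $T$. These functions occur only in the analysis, and the reduction does not compute them.

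**Lemma 4.2.** *For all $t\le T$ we have $\|\ell_t\|\le1/(12M^2)$. For $t<T$ and $\mathbf x\in B_c$, the quantity*
$$E_t(c,\mathbf x)=\varphi_c(\mathbf x)+\ell_{t+1}(F_c(\mathbf x))-K\ell_t(\mathbf x)$$
*is $0$ if $c=c_t$, and at least $\frac16$ otherwise.*

*Proof.* If $\|\ell_{t+1}\|\le1$, then $\|\ell_t\|\le2M/K=1/(12M^2)$. This proves the first claim by backward induction. Next,
$$E_t(c,\mathbf x)=\varphi_c(\mathbf x)-\varphi_{c_t}(\mathbf x)+\ell_{t+1}(F_c(\mathbf x))-\ell_{t+1}(F_{c_t}(\mathbf x)).$$
This vanishes for $c=c_t$. Otherwise, each of the last two terms has absolute value at most $M^2\|\ell_{t+1}\|\le\frac1{12}$, and (5) applies. ∎

The schedule reads a vector of $\mathbb Q^{k+1}$ in two ways. At first it is the coefficient vector of an affine function $\lambda$. Later it is a pair $(\mathbf y,w)$ of a point and a budget. There are five stages, with durations $1,T,1,T,1$.

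- $\mathcal R_1$ is the single pair $(\mathbf 0,\mathbf 0)$.
- $\mathcal R_2$ consists of the pairs $(\lambda,\lambda')\in[-1,1]^{2k+2}$ such that
$$K\lambda'(\mathbf x)\le\varphi_c(\mathbf x)+\lambda(F_c(\mathbf x))\qquad\text{for all }c\in J,\ \mathbf x\in B_c.$$
It suffices to impose this at the vertices of the boxes, so $\mathcal R_2$ is a polytope.
- $\mathcal R_3$ consists of the pairs $\big(\lambda,(\mathbf x_0,\lambda(\mathbf x_0))\big)$ with $\lambda\in[-1,1]^{k+1}$.
- $\mathcal R_4$ is the convex hull of the pairs
$$\big((\mathbf y,w),\ (F_c(\mathbf y),\,Kw-\varphi_c(\mathbf y))\big),\qquad c\in J,\ \mathbf y\in B_c,\ |w|\le1.$$
- $\mathcal R_5$ consists of the pairs $((\mathbf y,w),\mathbf 0)$ with $\|\mathbf y\|_\infty\le M$, $0\le w\le1$, and the first coordinate of $\mathbf y$ at least $\theta$.

None of these polytopes depends on $T$.

**Lemma 4.3.** *This schedule has an execution of length $2T+2$. It has one of length $2T+3$ if and only if the box system accepts at time $T$.*

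*Proof.* By Lemma 4.2, the sequence
$$\mathbf 0,\quad \ell_T,\dots,\ell_0,\quad(\mathbf x_0,\ell_0(\mathbf x_0)),\dots,(\mathbf x_T,\ell_T(\mathbf x_T))$$
is an execution of length $2T+2$. It ends in $(\mathbf x_T,0)$, so it extends by a step of $\mathcal R_5$ when the system accepts.

Conversely, take any execution of length $2T+3$, and write it as
$$\mathbf 0,\quad\lambda_T,\dots,\lambda_0,\quad(\mathbf y_0,w_0),\dots,(\mathbf y_T,w_T),\quad\mathbf 0.$$
Here $\lambda_T=0$. The constraint of $\mathcal R_2$ at the point $\mathbf x_t$ reads
$$K\lambda_t(\mathbf x_t)\le\varphi_{c_t}(\mathbf x_t)+\lambda_{t+1}(\mathbf x_{t+1}).$$
Backward induction gives $\lambda_t(\mathbf x_t)\le\ell_t(\mathbf x_t)$ for all $t$.

Define the *deficit* $e_t=\ell_t(\mathbf y_t)-w_t$. Since $\mathbf y_0=\mathbf x_0$ and $w_0=\lambda_0(\mathbf x_0)$, we have $e_0\ge0$. The last stage gives $e_T=-w_T\le0$.

For the step from $(\mathbf y_t,w_t)$ to $(\mathbf y_{t+1},w_{t+1})$, there are convex weights $\alpha_c$ and points $\xi_c\in B_c$ with
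$$\mathbf y_t=\sum_c\alpha_c\xi_c,\qquad\mathbf y_{t+1}=\sum_c\alpha_cF_c(\xi_c),\qquad w_{t+1}=Kw_t-\sum_c\alpha_c\varphi_c(\xi_c).$$
By Lemma 4.2,
$$e_{t+1}-Ke_t=\sum_c\alpha_cE_t(c,\xi_c)\ \ge\ \frac{1-\alpha_{c_t}}6 .$$
Together with $e_0\ge0\ge e_T$, this forces $\alpha_{c_t}=1$ at every step. Hence $\mathbf y_{t+1}=F_{c_t}(\mathbf y_t)$ for all $t<T$, and $\mathbf y_T=\mathbf x_T$. The last stage now shows that the system accepts at time $T$. ∎

**Theorem 4.4.** *Fix $k$. Given a box system of dimension $k$ and $T\ge1$ in binary, one can construct in polynomial time a SLC loop with $k+3$ variables whose depth, over both $\mathbb Q$ and $\mathbb Z$, is $2T+3$ if the system accepts at time $T$, and $2T+2$ otherwise. The number of constraints is bounded in terms of $k$ and $|J|$.*

*Proof.* Take the loop of the schedule above. Its depth is given by Lemmas 2.3, 3.1 and 4.3.

To construct it, compute generators of each $\mathcal R_j$ and combine them with the two endpoints of $I_j$. This gives generators of $\mathcal C$, which we convert to constraints. All conversions take place in fixed dimension, on a number of items bounded in terms of $k$ and $|J|$. ∎

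## 5 Complexity of the Bounded Problem with Few Variables

We now apply Theorem 4.4 to Turing machines. The encoding of a tape by two numbers is the usual one [8, 10]. Machines are deterministic, and a halted machine repeats its configuration.

For an alphabet $\{0,\dots,g-1\}$, put $\beta=3g$ and
$$\operatorname{val}(\sigma_1\sigma_2\cdots)=\sum_{i\ge1}\sigma_i\beta^{1-i},$$
where only finitely many $\sigma_i$ are non-zero. This number lies in $\sigma_1+[0,\frac13]$, because $(g-1)/(\beta-1)\le\frac13$.

**Lemma 5.1.** *From a $\kappa$-tape machine and an initial configuration, one can construct in polynomial time, for fixed $\kappa$, a box system of dimension $2\kappa$ that accepts at time $T$ exactly when the machine is in an accepting state after $T$ steps. Only $\mathbf x_0$ depends on the configuration.*

*Proof.* Let $0$ be the blank symbol. Cut each tape into two stacks, with the scanned symbol on top of one of them, and represent each stack by its value. Add $gq$ to the first coordinate, where $q$ is the number of the current state.

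The resulting point lies in a box $B_c$, and $c$ determines the state and all top symbols. Popping $\sigma$ is the map $v\mapsto\beta(v-\sigma)$, and pushing it is $v\mapsto\sigma+v/\beta$. So a machine step is affine on each box. Number the accepting states last, starting from $q_a$, and take $\theta=gq_a$. ∎

**Theorem 5.2.** *With $d$ in binary, BMΦRF($\mathbb Q$) and BMΦRF($\mathbb Z$) are*

1. *EXPTIME-complete for loops with five variables;*
2. *PSPACE-hard for loops with four variables.*

*Both statements hold with the number of constraints bounded by an absolute constant, and under the promise that the depth is $d$ or $d+1$.*

*Proof.* For (1), membership was noted in Section 2. Fix a one-tape machine that decides an EXPTIME-complete language within $2^{p(|\omega|)}$ steps on input $\omega$, where $p$ is a polynomial. Apply Lemma 5.1 and Theorem 4.4 with $k=2$ and $T=2^{p(|\omega|)}$, and put $d=2T+2$. The depth is $d$ if $\omega$ is rejected and $d+1$ otherwise. The set $J$ is fixed, and EXPTIME is closed under complement.

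For (2), fix a one-tape polynomial-space machine for a PSPACE-complete language, halting within $2^{p(|\omega|)}$ steps. We may assume that it accepts in a unique state, scanning a blank in its leftmost cell.

Write each configuration as a word of the same polynomial length $S\ge3$: a separator, followed by the tape cells, with the state attached to the scanned cell. Number the symbols $0,\dots,g-1$ so that the accepting cell is $g-1$. Let $\sigma_1\sigma_2\cdots$ be the concatenation of the successive configurations. The next content of a cell depends only on that cell and its neighbours, so a fixed function $\psi$ satisfies
$$\sigma_{i+S+1}=\psi(\sigma_i,\sigma_{i+1},\sigma_{i+2})\qquad(i\ge1).$$

Put $x_t=\beta^2\operatorname{val}(\sigma_{t+1}\cdots\sigma_{t+S+1})$. This number lies in $B_c$ for
$$c=\beta^2\sigma_{t+1}+\beta\sigma_{t+2}+\sigma_{t+3},$$
and $c$ determines these three symbols. Moreover,
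$$x_{t+1}=\beta\,(x_t-\beta^2\sigma_{t+1})+\beta^{2-S}\,\psi(\sigma_{t+1},\sigma_{t+2},\sigma_{t+3}).$$
We have obtained a one-dimensional box system with $g^3$ boxes and polynomial bit-size.

Take $\theta=(g-1)\beta^2$ and $T=S\cdot2^{p(|\omega|)}+1$. Then $\sigma_{T+1}$ is the leftmost cell of the halted machine, so the system accepts at time $T$ exactly when the machine accepts $\omega$. Theorem 4.4 with $k=1$ completes the reduction as before. ∎

The simulation spends only two units of depth per machine step. This gives a quantitative bound.

**Theorem 5.3.** *Let $0<\varepsilon<1$. No deterministic multitape Turing machine decides BMΦRF($\mathbb Q$) or BMΦRF($\mathbb Z$) for seven-variable loops of bit-size $L$ in time $d^{1-\varepsilon}L^{O(1)}$.*

*Proof.* We use two results of Hennie and Stearns [7]. Some language is decidable in time $O(2^r)$ on inputs of length $r$, but not in time $O(2^r/r^2)$. Also, time $t$ on a multitape machine can be simulated in time $O(t\log t)$ on two tapes.

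That language therefore has a two-tape machine with time bound $T=O(r2^r)$. Lemma 5.1 and Theorem 4.4, with $k=4$, reduce its complement in polynomial time to seven-variable instances with $L=r^{O(1)}$ and $d=2T+2$. The assumed algorithm would decide the language in time $2^{(1-\varepsilon)r}r^{O(1)}$, a contradiction. ∎

Allowing a constant additive error does not remove the hardness, at the cost of more variables.

**Corollary 5.4.** *For each fixed $g\ge1$, over either domain, it is EXPTIME-hard to distinguish depth $d$ from depth $d+g$ for loops with $5g$ variables.*

*Proof.* Let $\mathcal C,h$ come from Theorem 5.2(1). Consider the cone of pairs
$$\big((\mathbf u^1,\dots,\mathbf u^g),\ (\mathbf u^2,\dots,\mathbf u^g,\mathbf v)\big)\qquad\text{with }(\mathbf u^1,\mathbf v)\in\mathcal C,$$
together with the form $h(\mathbf u^1)$. A chain of length $r$ is a sequence of blocks $\mathbf v_0,\dots,\mathbf v_{r+g-1}$ with $h(\mathbf v_0)>0$ and $(\mathbf v_t,\mathbf v_{t+g})\in\mathcal C$ for $t<r$.

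The blocks with index divisible by $g$ form a chain of $\mathcal C$ of length $\lceil r/g\rceil$, and the other blocks may be taken to be zero. By Lemma 2.3, the construction multiplies the depth by exactly $g$. ∎

## 6 One Coefficient and One Nondeterministic Variable

The loops in [3, Section 6] differ from one another only in a guard of the form $x\le Ny$, and their depth is about $\log_2N$. We show that, in a fixed loop with one nondeterministic variable, the dependence of the depth on such a coefficient can be EXPTIME-complete. A family with one varying coefficient is used in [12, Theorem 9] for a different problem, termination over the integers.

We first move the whole input into the length of a path.

**Lemma 6.1.** *There are fixed polytopes $\mathcal P\subseteq[0,1]^m\times[0,1]^m$ and $\mathcal E\subseteq[0,1]^m$, with $m\ge2$, such that $\mathcal P$ has paths of every length from $\mathbf 0$, and it is EXPTIME-hard to decide, given $H\ge1$ in binary, whether some path of length $H$ from $\mathbf 0$ ends in $\mathcal E$.*

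*Proof.* By padding, there is an EXPTIME-complete set $A$ of positive integers, written in binary, such that membership of $\rho$ is decidable in $O(\sqrt\rho)$ steps.

Build a multitape machine that works in rounds $\rho=1,2,\dots$. One tape initially holds $\rho_0$ consecutive marks, with the head on an adjacent blank. In each round, this head marks its cell and crosses the block to the blank at the other end. Round $\rho$ thus takes exactly $\rho_0+\rho$ steps.

Meanwhile, on the other tapes, the machine increments a binary counter to $\rho$, decides whether $\rho\in A$, and erases its work. It then waits for the next round in an accepting or rejecting state, according to the answer. This fits into the round if the constant $\rho_0$ is large enough. At time $\rho\rho_0+\rho(\rho+1)/2$, the state is accepting exactly when $\rho\in A$. By Lemma 5.1, there is a fixed box system for which acceptance at a given binary time $T$ is EXPTIME-hard.

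Take its polytopes from Section 4, and run the two long stages side by side:
$$\mathcal R=\{((\lambda,\mathbf z),(\lambda',\mathbf z'))\mid(\lambda',\lambda)\in\mathcal R_2,\ (\mathbf z,\mathbf z')\in\mathcal R_4\}.$$
Let $\mathcal S=\mathcal R_3$ and $\mathcal E_0=\{(\mathbf 0,\mathbf z)\mid(\mathbf z,\mathbf 0)\in\mathcal R_5\}$. By Lemma 4.3, $\mathcal R$ has paths of every length from $\mathcal S$. It has one of length $T$ from $\mathcal S$ to $\mathcal E_0$ exactly when the system accepts at time $T$.

After an affine change of coordinates, all states involved lie in a unit cube. Add one more coordinate, and let $\mathcal P$ be the convex hull of the pairs
$$(\mathbf 0,(\mathbf s,1))\ \text{ with }\mathbf s\in\mathcal S,\qquad((\mathbf s,1),(\mathbf s',1))\ \text{ with }(\mathbf s,\mathbf s')\in\mathcal R.$$
The new coordinate forces a path from $\mathbf 0$ to take one step of the first kind, and then only steps of the second kind. Put $\mathcal E=\mathcal E_0\times\{1\}$ and $H=T+1$. ∎

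**Theorem 6.2.** *There are a constant $n$ and fixed rational matrices $G,U$ such that, for every integer $N\ge2$, the loop*
$$\mathtt{while}\ (G\mathbf x\ge\mathbf 0,\ x_1\ge1,\ x_2\le Nx_1)\ \mathtt{do}\ (x_1',\dots,x_{n-1}')^{\mathrm T}=U\mathbf x,$$
*in which $x_n'$ is unconstrained, has depth $N-1$ or $N$. The depth is the same over $\mathbb Q$ and $\mathbb Z$. Given $N$ in binary, deciding which value it takes is EXPTIME-complete.*

*Proof.* We feed a path of $\mathcal P$ into a shift register, one coordinate at a time. The variables are a countdown $s$, a cyclic marker $e_0,\dots,e_{m-1}$, and a register $\mathbf r=(r_1,\dots,r_{2m})$. They are updated by
$$s'=s-1,\qquad e_j'=e_{(j-1)\bmod m},\qquad r_j'=r_{j+1}\quad(j<2m),$$
with $r_{2m}'$ arbitrary.

Describe $\mathcal P$ by affine inequalities $\alpha_i(\mathbf r)\le0$, and the condition $(r_{m+1},\dots,r_{2m})\in\mathcal E$ by affine inequalities $\gamma_i(\mathbf r)\le0$. Scale these functions to be at most $1$ on the unit cube. Put
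$$\eta=\frac{1-e_1+r_1+\dots+r_{2m-1}}{2m}.$$
Call a state *enabled* if
$$\mathbf r\in[0,1]^{2m},\qquad e_j\ge0,\qquad\sum_je_j=1,\qquad s\ge1,$$
$$\alpha_i(\mathbf r)\le1-e_0,\qquad\gamma_i(\mathbf r)\le s-1,\qquad s+\eta\le N.$$
In an enabled state, $0\le\eta\le1$. Hence there are at most $N$ consecutive enabled states.

Suppose there are exactly $N$, numbered $1,\dots,N$. The first has $s=N$ and $\eta=0$, so $e_1=1$ and $r_1=\dots=r_{2m-1}=0$. Group the successive values of $r_{2m}$ into blocks $\mathbf b_1,\mathbf b_2,\dots$ of length $m$, and put $\mathbf b_0=\mathbf 0$. In state $jm$ we have $e_0=1$ and $\mathbf r=(\mathbf b_{j-1},\mathbf b_j)$, so this pair is in $\mathcal P$. If $N=mH$, the last state, where $s=1$, also forces $\mathbf b_H\in\mathcal E$.

Conversely, start with $s=N$ and $\eta=0$, and feed in any path of $\mathcal P$ from $\mathbf 0$ of length at least $N/m$. The first $N-1$ states are enabled. If $N=mH$ and $\mathbf b_H\in\mathcal E$, state $N$ is enabled too.

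Thus the largest number of consecutive enabled states is $N-1$ or $N$. For $N=mH$, it is $N$ exactly when the question of Lemma 6.1 has a positive answer.

Now replace the variable $s$ by $x_2=s+\eta$. Its update is deterministic, because $\eta$ does not involve $r_{2m}$. Introduce a variable $x_1\ge0$ that is preserved by each step, and multiply every constant term by $x_1$. The guard and update then define a cone $\mathcal C$, in which $N$ occurs only in the constraint $x_2\le Nx_1$.

Take $h=x_1$. Up to scaling, a chain of length $r$ consists of $r$ consecutive enabled states and a successor of the last one. The loop $\mathcal Q(\mathcal C,h)$ has the stated form, with $x_n=r_{2m}$. Lemma 2.3 gives its depth, and Theorem 2.2 gives membership in EXPTIME. ∎

When no variable is nondeterministic, a better upper bound holds.

**Theorem 6.3.** *For loops $\mathtt{while}\ (B\mathbf x\le\mathbf b)\ \mathtt{do}\ \mathbf x'=U\mathbf x+\mathbf c$, with any number of variables and with $d$ in binary, BMΦRF($\mathbb Q$) is in PSPACE.*

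*Proof.* Put $V=U-I$. By [2], in the form given in [6, Section 3.3], the depth is at most $d$ exactly when the system
$$B\mathbf x\le\mathbf b,\qquad BV^j(V\mathbf x+\mathbf c)\le\mathbf 0\quad(0\le j<d)$$
is infeasible. By Helly's theorem, this holds exactly when some set of at most $n+1$ of its inequalities is infeasible.

Guess such a set, with the exponents $j$ in binary. The existence of Farkas multipliers for it is an existential sentence over the reals. This sentence has polynomial size if the entries of the powers $V^j$ are introduced as unknowns and defined by repeated squaring. Such sentences are decidable in PSPACE [5]. ∎

## 7 Conclusion

The unary encoding of the depth bound in [3] is necessary for polynomial time, already for five variables and a constant number of constraints. The difficulty lies in optimality: the hard loops of Theorem 5.2 come with the explicit MΦRF (4), which is at most one component too long. By Theorem 2.2, the complexity bounds apply equally to lexicographic and nested ranking functions.

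Several cases remain open. For four variables, we have placed the problem between PSPACE-hardness and EXPTIME. We have no hardness result for two or three variables. Finally, our gaps are additive, and we do not know whether the depth of a loop with a fixed number of variables can be approximated within a constant factor in polynomial time.

## References

1. N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez and M. Shirmohammadi. On the complexity of value iteration. *ICALP*, 2019. arXiv:1807.04920.
2. A. M. Ben-Amram, J. J. Doménech and S. Genaim. Multiphase-linear ranking functions and their relation to recurrent sets. *SAS*, 2019. arXiv:1811.07340.
3. A. M. Ben-Amram and S. Genaim. On multiphase-linear ranking functions. *CAV*, 2017. arXiv:1703.07547.
4. M. Boldrin and L. Montrucchio. On the indeterminacy of capital accumulation paths. *Journal of Economic Theory* 40, 1986.
5. J. Canny. Some algebraic and geometric computations in PSPACE. *STOC*, 1988.
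6. S. Genaim. Deciding the existence of multiphase-linear ranking functions for affine loops. arXiv:2612.22710, 2026.
7. F. C. Hennie and R. E. Stearns. Two-tape simulation of multitape Turing machines. *Journal of the ACM* 13, 1966.
8. P. Koiran, M. Cosnard and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science* 132, 1994.
9. J. Leike and M. Heizmann. Ranking templates for linear loops. *Logical Methods in Computer Science* 11(1), 2015.
10. C. Moore. Unpredictability and undecidability in dynamical systems. *Physical Review Letters* 64, 1990.
11. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
12. Y. Zhao, T. Zhao and T. Gan. On the termination of linear constraint loops. arXiv:2612.20477, 2026.
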